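# The Data Size Needed to Detect the Absence of Nearly Exact Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $m_1$ true and $m_0$ false examples drawn from two unknown distributions on $\{0,1\}^n$. A pattern is an exact rule if it appears in every true example and in no false one. We ask how many examples are needed before exact rules disappear from the data, when no pattern has probability at least $\beta_1$ under the true distribution and at most $\beta_0$ under the false one. For fixed $\beta_1,\beta_0\in(0,1)$ and $n,m_0\to\infty$, we show that the worst case has a sharp threshold at
$$m_1\ln\min\{m_0,n\}=(\ln 2)^2\,\frac{\ln\beta_0}{\ln\beta_1}\,n .$$
We extend the threshold to rules whose error rates tend to zero sufficiently fast. We also show that no procedure of any kind recognizes this situation from $o(n/(\ln n\ln\ln n))$ true examples. Consequently, at any fixed distance below $1/2$, distribution-free testing of conjunctions with one-sided error takes $\Theta(n/\ln n)$ random examples, whereas learning takes $\Theta(n)$.

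**Keywords:** frequent/infrequent patterns, deceptive rules, sharp threshold, property testing, probabilistic analysis.

## 1 Introduction

Let $X=X_1\cup X_0$ be a data set of $n$-dimensional Boolean vectors, where $X_1$ consists of $m_1$ true examples and $X_0$ of $m_0$ false examples. A *pattern* $r=(J,b)$ prescribes values $b\in\{0,1\}^J$ for a set $J$ of variables, and it *appears* in $x$ if $x|_J=b$. We write $f(r,X_\omega)$ for the fraction of $X_\omega$ in which $r$ appears. Following Haraguchi and Yagiura [11], we say that $r$ is an *$(a_1,a_0)$-good rule* in $X$ if $f(r,X_1)\ge a_1$ and $f(r,X_0)\le a_0$. We call a $(1,0)$-good rule *exact*.

A small data set has good rules by accident. The data size that removes these deceptive rules is estimated in [11, 12] by means of uniformly random data. The bound in [11] is of order $n\ln n$, for distributions close to uniform. In discussing their experiments, the authors of [11] remark that some domains have no good rule at all, and that it matters to recognize them.

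In this paper, we ask whether this task is easier than mining reliably. Call a domain *barren* if no pattern appears with probability at least $\beta_1$ in a true example and at most $\beta_0$ in a false one. Its variables and labels may be dependent in any way. How many examples does it take until data from a barren domain contain no good rule?

Finding an approximately correct rule when an exact one exists takes $\Theta(n)$ examples [8], so one might expect the same answer. This is right for fixed thresholds $(a_1,a_0)\ne(1,0)$ with $a_1>\beta_1$ and $a_0<\beta_0$. It is wrong for exact and nearly exact rules. Put
$$\bar m=\min\{m_0,n\},\qquad \gamma=a_0+\frac{1+(1-a_1)n}{\bar m},\qquad M=(\ln2)^2\,\frac{\ln\beta_0}{\ln\beta_1}\cdot\frac{n}{\ln(1/\gamma)}. \tag{1}$$
For fixed $\beta_1,\beta_0$ and $\gamma\to0$, we show that the number of true examples needed in the worst case is $(1+o(1))M$. When $a_1<1$, our upper bound also requires $\ln(1/\gamma)/\ln\ln n\to\infty$. The two labels thus play very different roles. For exact rules, false examples count only through $\ln m_0$, and those beyond the first $n$ do not move the threshold. We further show that, even with unlimited false examples, every procedure needs $\Omega(n/(\ln n\ln\ln n))$ true examples to tell barren domains from domains with an exact rule.

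The problem is related to sampling for frequent item sets. The VC-dimension bounds of Riondato and Upfal [13] and Riondato and Vandin [14] estimate many frequencies simultaneously, and they are linear in $n$ in the worst case.

The closest work is on distribution-free sample-based testing, introduced by Goldreich, Goldwasser and Ron [10]. Blais, Ferreira Pinto and Harms [1] studied which classes can be tested from fewer examples than they can be learned. A logarithmic saving is possible for functions with a bounded number of true points [9], and no saving is possible for halfspaces [6]. For conjunctions, learning gives the upper bound $O(n)$, and Chen, Fei and Patel [5] proved the lower bound $\tilde\Omega(n)$, where the tilde hides a polylogarithmic factor. (With membership queries the complexity is $\tilde\Theta(n^{1/3})$ [7].) To our knowledge, no $o(n)$ upper bound from random examples was known. Our results give $\Theta(n/\ln n)$ for one-sided error, and they determine the two-sided complexity up to a factor $O(\ln\ln n)$.

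The main difference from the existing approaches is that we do not estimate frequencies. We show instead that in a barren domain, the smallest subcube containing the true examples captures a few false examples long before it captures a constant fraction of them.

## 2 Probabilistic Analyses

### 2.1 Preliminaries

**Assumption 1** A domain is a pair $(P_1,P_0)$ of arbitrary distributions on $\{0,1\}^n$. The examples are independent, and those in $X_\omega$ have distribution $P_\omega$. They are counted with multiplicity.

A *literal* is a condition $x_j=0$ or $x_j=1$. Let $V(x)$ be the set of literals that $x$ violates. We say that $x$ violates a set $S$ of literals if $V(x)\cap S\neq\emptyset$, and we put
$$c_\omega(S)=P_\omega\{x: V(x)\cap S=\emptyset\}.$$
We identify a pattern, possibly empty, with its set of literals. Every $S$ with $c_1(S)>0$ is a pattern. The domain is *$(\beta_1,\beta_0)$-barren* if $c_1(S)\ge\beta_1$ implies $c_0(S)>\beta_0$. It *has an exact rule* if $c_1(S)=1$ and $c_0(S)=0$ for some $S$.

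The constants $\beta_1,\beta_0,\varepsilon\in(0,1)$ are fixed, and $n$ is sufficiently large. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over the domains under consideration. In Sections 2.2 and 2.3 we use the following assumption.

**Assumption 2** The parameters $m_1,m_0\ge1$ and $a_1,a_0\in[0,1]$ are functions of $n$, and the quantity $\gamma$ in (1) tends to $0$.

Since $\gamma\ge1/n$, this gives $M=\Omega(n/\ln n)$ and $M=o(n)$.

We need three standard results, all of which can be found in [3].

**Theorem 1 (Chernoff, Hoeffding)** Let $Z$ be a sum of $N$ independent random variables with values in $[0,1]$. If $\mathbb EZ\ge u$, then $\Pr(Z\le u/2)\le e^{-u/8}$. If $\mathbb EZ\le u$, then $\Pr(Z\ge2u)\le e^{-u/3}$. For $\delta>0$, $\Pr(Z\le \mathbb EZ-\delta N)\le e^{-2\delta^2N}$.

**Theorem 2 (Harris)** For increasing events of independent Boolean random variables, the probability of the intersection is at least the product of the probabilities.

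**Theorem 3 (Efron, Stein)** Let $W$ be a bounded function of independent random variables, and let $W_j$ be a function of all of them except the $j$th. Then $\operatorname{Var}W\le\sum_j\mathbb E(W-W_j)^2$.

We also use the inequality behind the optimal design of Bloom filters [2]:
$$1-e^{-y}\ge\exp\bigl(-(\ln2)^2/y\bigr)\qquad(y>0). \tag{2}$$
With $v=e^{-y}$, it says that $\ln v\,\ln(1-v)$ is largest at $v=1/2$. This function is symmetric about $1/2$. Its derivative has the sign of $(1-v)\ln(1-v)-v\ln v$, which is concave on $[0,1/2]$ and vanishes at both ends. This proves (2).

### 2.2 Upper Bound on the Needed Data Size

Fix a barren domain. Choose a constant $\delta>0$ so small that $\beta_1+3\delta<1$, $\beta_0>2\delta$ and
$$h:=\frac{\ln(\beta_0-2\delta)}{\ln(\beta_1+3\delta)}\le\Bigl(1+\frac\varepsilon2\Bigr)\frac{\ln\beta_0}{\ln\beta_1}.$$
Let
$$m=\lceil(1+\varepsilon)M\rceil,\qquad k=\gamma\bar m,\qquad w^*=\frac{2\ln n}{m},\qquad d=\Bigl\lceil\frac{2nw^*}{\delta}\Bigr\rceil .$$
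Then $m\le n$, $k\ge1$, $w^*=O(n^{-1}\ln^2n)$ and $d=O(\ln^2n)$.

A single true example may violate many rarely violated literals, which creates strong dependence. We therefore record only some of its violations. Attach to each true example an independent uniform number in $[0,1]$, so that every event has subevents of all smaller probabilities. We still denote the extended example by $x$.

**Lemma 1** One can assign to each true example $x$ a set $Y(x)\subseteq V(x)$ such that $|Y(x)|\le d$ and $w_i:=\Pr(i\in Y(x))\le w^*$ for every literal $i$, and such that the following hold. Call $x$ *full* if $|Y(x)|=d$, and let $L=\{i:w_i<w^*\}$.

(a) If $x$ is not full, then $V(x)\cap L\subseteq Y(x)$.

(b) $\Pr(x\text{ is full})\le\delta$ and $|L|\le n$.

*Proof.* Start with $Y(x)=\emptyset$ and process the literals in turn. For literal $i$, consider the event that $i\in V(x)$ and currently $|Y(x)|<d$. Add $i$ to $Y(x)$ on a subevent of probability $w^*$, or on the whole event if its probability is smaller. This gives (a).

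Next, $d\Pr(x\text{ is full})\le\mathbb E|Y(x)|\le2nw^*\le\delta d$. Finally, every $x$ violates one of the two literals of each variable. If both were in $L$, then (a) would give $1\le\delta+2w^*$, which is false. Hence $|L|\le n$. ∎

For a set $A$ of literals, let $\lambda(A)$ be the probability that a true example violates $A$ and is not full. The function $\lambda$ is subadditive, $\lambda(\{i\})\le w^*$ for $i\in L$, and
$$\lambda(A)\le1-c_1(A)\le\lambda(A)+\delta. \tag{3}$$

The next lemma is the only place where barrenness is used. We interpret $1/0$ as $\infty$.

**Lemma 2** There is a set $G\subseteq\{0,1\}^n$ with $P_0(G)\ge\delta$ such that

(a) $P_0\{z\in G: z\text{ violates }A\}\le\lambda(A)/\delta$ for every set $A$ of literals;

(b) $\sum_{i\in V(z)\cap L}1/w_i\le hn$ for every $z\in G$.

*Proof.* Let $S_0$ maximize $1-c_0(S)-\lambda(S)/\delta$ over all sets $S$ of literals. Comparison with $\emptyset$ gives $\lambda(S_0)\le\delta$. Comparison with $S_0\cup A$ gives
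$$c_0(S_0)-c_0(S_0\cup A)\le\lambda(A)/\delta .$$
Let $G$ be the set of vectors that do not violate $S_0$ and satisfy the inequality in (b). Then (a) and (b) hold, and it remains to bound $P_0(G)$.

Put $\kappa=-\ln(\beta_1+3\delta)$. Form a random set $R\subseteq L$ by omitting each $i\in L$ independently with probability $\exp(-\kappa/(nw_i))$. Let $g(R)=\Pr_x(Y(x)\cap R=\emptyset)$. By Jensen's inequality,
$$\mathbb E\,g(R)=\mathbb E_x\exp\Bigl(-\sum_{i\in Y(x)\cap L}\frac{\kappa}{nw_i}\Bigr)\ge e^{-\kappa|L|/n}\ge\beta_1+3\delta .$$
Removing one literal from $R$ changes $g$ by at most $w^*$. Theorem 3 thus gives $\operatorname{Var}g\le n(w^*)^2=o(1)$, so $g(R)\ge\beta_1+2\delta$ w.h.p. By Lemma 1(a), $\lambda(R)\le1-g(R)$. Hence (3) shows that w.h.p.
$$c_1(S_0\cup R)\ge1-\delta-\lambda(S_0)-\lambda(R)\ge\beta_1,$$
and then $c_0(S_0\cup R)>\beta_0$ because the domain is barren.

On the other hand, a fixed vector $z\notin G$ satisfies all literals of $S_0\cup R$ with probability at most $e^{-\kappa h}=\beta_0-2\delta$. Therefore
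$$\beta_0-o(1)\le\mathbb E\,c_0(S_0\cup R)\le P_0(G)+\beta_0-2\delta,$$
which gives $P_0(G)\ge\delta$. ∎

Now draw $m$ true examples $x^1,\dots,x^m$ and $\bar m$ false examples. Let $C=\bigcup_jY(x^j)$. We call a vector $z$ *captured* if $z\in G$ and $V(z)\subseteq C$. Put $\eta=\varepsilon/(6+6\varepsilon)$.

**Lemma 3** W.h.p., at least $k\gamma^{-\eta}/2$ of the false examples are captured.

*Proof.* Let $W=P_0\{z\in G:V(z)\cap L\subseteq C\}$, which is a function of the true examples.

To bound $\mathbb EW$, suppose first that the number of true examples is Poisson with mean $t=m-m^{2/3}$. The events "some example has $Y(x)=A$" are then independent for different $A$, and the events $i\in C$ are increasing in them. By Theorem 2, (2) and Lemma 2(b), every $z\in G$ satisfies
$$\Pr(V(z)\cap L\subseteq C)\ge\prod_{i\in V(z)\cap L}(1-e^{-tw_i})\ge\exp\Bigl(-\frac{(\ln2)^2hn}{t}\Bigr)\ge\gamma^{1-2\eta}.$$
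The last step uses $t/m\to1$ and $(1+\varepsilon/2)/(1+\varepsilon)=1-3\eta$. The Poisson number exceeds $m$ with probability at most $\exp(-m^{1/3}/2)=o(1/n)$, and adding examples cannot decrease $W$. Thus, with exactly $m$ examples,
$$\mathbb EW\ge\delta\gamma^{1-2\eta}-o(1/n)\ge2\gamma^{1-\eta}. \tag{4}$$

Let $W_j$ be the value of $W$ after $x^j$ is deleted. A vector $z$ is lost in this deletion only if it violates a literal of $L$ that lies in $Y(x^j)$ and in no other $Y(x^l)$. Lemma 2(a), applied to $Y(x^j)\cap L$, gives $0\le W-W_j\le dw^*/\delta$. By Lemma 2(b), each $z\in G$ violates at most $hnw^*$ literals of $L$, so it is lost for at most that many $j$. Hence $\sum_j(W-W_j)\le hnw^*W$, and Theorem 3 yields
$$\operatorname{Var}W\le\frac{dw^*}{\delta}\,hnw^*\,\mathbb EW=O\Bigl(\frac{\ln^6n}{n}\Bigr)\mathbb EW .$$
By (4), $\mathbb EW\ge n^{\eta-1}$. Chebyshev's inequality now shows that $W\ge\gamma^{1-\eta}$ w.h.p.

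All literals outside $L$ belong to $C$, except with probability at most $2n(1-w^*)^m\le2/n$. Given true examples for which both events hold, the number of captured false examples is binomial with mean $\bar mW\ge k\gamma^{-\eta}\to\infty$. Theorem 1 completes the proof. ∎

A pattern that appears in all the true examples appears in every captured vector. The next lemma shows that giving up a few true examples does not change this much.

**Lemma 4** W.h.p., every set $A$ of at most $2kd$ literals that is violated by at most $2k$ true examples is violated by only $O(k\ln^4n)$ of the false examples in $G$.

*Proof.* Let $u=40kd\ln n$ and $u'=un/(\delta m)$. Then $u\le u'=O(k\ln^4n)$. Fix $A$.

If $m\lambda(A)\ge u$, then by (3) and Theorem 1, the probability that at most $2k$ true examples violate $A$ is at most $e^{-u/8}$. Otherwise, by Lemma 2(a), the number of false examples in $G$ that violate $A$ has mean at most $u'$. It reaches $2u'$ with probability at most $e^{-u/3}$.

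In either case $A$ is an exception with probability at most $n^{-5kd}$. There are at most $(2n+1)^{2kd}\le n^{4kd}$ sets $A$, so the union bound applies. ∎

**Theorem 4** Under Assumptions 1 and 2, suppose that either $a_1=1$ for all $n$, or $\ln(1/\gamma)/\ln\ln n\to\infty$. If $m_1\ge(1+\varepsilon)M$, then for every $(\beta_1,\beta_0)$-barren domain, w.h.p. $X$ has no $(a_1,a_0)$-good rule.

*Proof.* Select $m$ of the true examples and $\bar m$ of the false examples uniformly at random. Note that $(1-a_1)m\le k$ and $a_0\bar m\le k$. Suppose that $X$ has a good rule. By Markov's inequality, with probability at least $1/4$ this rule is violated by at most $2k$ selected true examples and appears in at most $2k$ selected false examples. If $a_1=1$, it is violated by no true example. It therefore suffices to show that w.h.p. the selected data have no such pattern.

The selected examples are independent draws, so we may assume the conclusions of Lemmas 3 and 4. Let $S$ be violated by at most $2k$ selected true examples, and put $A=S\cap C$. Each literal of $A$ belongs to $Y(x^j)$ for one of those examples, so $|A|\le2kd$. A captured vector violates $S$ only if it violates $A$. Hence $S$ appears in at least
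$$k\gamma^{-\eta}/2-O(k\ln^4n)$$
selected false examples. This exceeds $2k$ if $\ln(1/\gamma)/\ln\ln n\to\infty$. If $a_1=1$, then $A=\emptyset$, the second term is absent, and $\gamma\to0$ suffices. ∎

### 2.3 Matching Lower Bound

In the extremal domain, the true examples fill a Bloom filter with $n$ cells, and each false example is a query to it.

**Theorem 5** Under Assumptions 1 and 2, if $m_1\le(1-\varepsilon)M$, then there is a $(\beta_1,\beta_0)$-barren domain for which w.h.p. $X$ has an $(a_1,a_0)$-good rule.

*Proof.* Let
$$\theta=1+\frac\varepsilon3,\qquad K=\lceil\theta\log_2(1/\gamma)\rceil,\qquad\alpha=\theta\,\frac{\ln\beta_1}{\ln\beta_0}\cdot\frac Kn .$$
Then $K\to\infty$, $K=O(\ln n)$, and $m_1\alpha\le(1+o(1))(1-\varepsilon)\theta^2\ln2\le\ln2$.

Under $P_1$, let the variables be independent, each equal to $1$ with probability $e^{-\alpha}$. A pattern $(J,b)$ with $c_1\ge\beta_1$ prescribes only ones and has $|J|\le s:=\ln(1/\beta_1)/\alpha$. A random $K$-set of variables is disjoint from such a $J$ with probability at least $(1-s/(n-K))^K$, which tends to $\beta_0^{1/\theta}$. This probability is therefore at least $\beta_0+2\delta'$ for a constant $\delta'>0$.

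Take $N=\lceil n/\delta'^2\rceil$ independent random $K$-sets. By Theorem 1 and a union bound over at most $2^n$ sets $J$, there is an outcome in which every $J$ with $|J|\le s$ is disjoint from more than $\beta_0N$ of them. Fix this list. Under $P_0$, choose an entry of the list uniformly and take the vector that is $0$ exactly on it. The domain is barren.

Let $T$ be the set of variables that equal $1$ throughout $X_1$, and let $r$ prescribe ones on $T$. Then $f(r,X_1)=1$. Each variable lies outside $T$ independently with probability $1-e^{-m_1\alpha}\le1/2$. So a given entry is disjoint from $T$ with probability at most $2^{-K}\le\gamma^\theta$. The false examples use at most $\min\{m_0,N\}=O(\bar m)$ different entries, chosen independently of $X_1$. By (1), one of the following cases holds.

*Case 1: $a_0\ge\gamma/3$.* We have $\mathbb Ef(r,X_0)\le\gamma^\theta=o(a_0)$, so $r$ is good w.h.p.

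*Case 2: $1/\bar m\ge\gamma/3$.* The expected number of used entries disjoint from $T$ is $O(\bar m\gamma^\theta)=o(1)$, so $r$ is exact w.h.p.

*Case 3: $(1-a_1)n/\bar m\ge\gamma/3$.* For each used entry disjoint from $T$, add to $r$ the condition that the first variable of the entry equals $1$. The resulting pattern $r'$ appears in no false example. A given entry excludes a given true example only if that example is $0$ at the first variable and the other $K-1$ variables lie outside $T$. This has probability at most $\alpha2^{1-K}$. Hence
$$\mathbb E[1-f(r',X_1)]=O(\bar mK\gamma^\theta/n)=O\bigl((1-a_1)K\gamma^{\varepsilon/3}\bigr)=o(1-a_1),$$
and $r'$ is good w.h.p. ∎

For exact rules we have $\gamma=1/\bar m$, so Theorems 4 and 5 give the threshold stated in the abstract. At all other fixed thresholds the saving disappears.

**Corollary 1** Let $(a_1,a_0)\ne(1,0)$ be fixed. If $m_0\to\infty$ and $m_1=o(n)$, then for some barren domain, w.h.p. $X$ has an $(a_1,a_0)$-good rule. If $a_1>\beta_1$ and $a_0<\beta_0$, then $O(n)$ examples of each label remove all good rules w.h.p. in every barren domain.

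*Proof.* Choose $\rho\to0$ with $\rho\ge1/\bar m$ and $\ln(1/\rho)=o(n/m_1)$. Apply Theorem 5 with the stricter thresholds $(1,\rho)$ if $a_0>0$, and with $(1-\rho\bar m/n,0)$ otherwise. In both cases $\rho\le\gamma\le2\rho$, so $m_1=o(M)$. The second claim follows from Theorem 1 and a union bound over the $3^n$ patterns. ∎

### 2.4 Lower Bound for Arbitrary Procedures

A procedure other than mining might recognize a barren domain while the data still have exact rules. We now show that it can gain at most a factor $O(\ln\ln n)$ over the bound $O(n/\ln n)$.

Let $\mu$ be a finitely supported signed measure on $[0,\infty)^K$, with positive and negative parts $\mu^+$ and $\mu^-$. Let $\|\mu\|$ be the sum of the absolute values of its masses, and put
$$\langle\mu\rangle=\Bigl\|\sum_y\mu(y)\,\mathrm{Poi}(y_1)\otimes\dots\otimes\mathrm{Poi}(y_K)\Bigr\| .$$
Both quantities are subadditive, both are multiplicative under $\otimes$, and $\langle\mu\rangle\le\|\mu\|$.

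Our starting point is a version of the moment-matching construction used for support size estimation [15, 16].

**Lemma 5** For every integer $D\ge1$, there are finitely supported distributions $\nu,\psi$ on $\{0\}\cup[1/(100D),D]$ with $\nu(0)=0$, $\psi(0)\ge1/7$ and $\langle\nu-\psi\rangle\le e^{-D}$.

*Proof.* For $j=0,\dots,D$, let $\sigma$ put the mass
$$\sigma_j=\prod_{0\le l\le D,\ l\ne j}\frac{1+l^2}{l^2-j^2}$$
at the point $(1+j^2)/(100D)$, which is at most $D/50$. By Lagrange interpolation, $\int p\,d\sigma=p(0)$ for all polynomials $p$ of degree at most $D$.

The product $\prod_{l\ne j}|l^2-j^2|$ equals $D!^2$ for $j=0$, and it equals $(D-j)!(D+j)!/2\ge D!^2/2$ for $j\ge1$. Hence
$$\|\sigma\|\le\prod_{l\ge1}(1+l^{-2})\sum_{j\in\mathbb Z}\frac1{1+j^2}=\cosh\pi<12 .$$
Thus $\|\sigma^+\|=1+\|\sigma^-\|<7$. Let $\nu=\sigma^+/\|\sigma^+\|$ and $\psi=(\mathbf 1_0+\sigma^-)/\|\sigma^+\|$, where $\mathbf 1_0$ is the unit mass at $0$. Their moments agree up to order $D$. Expanding $e^{-y}y^i/i!$ in powers of $y$ and summing over $i$, we obtain
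$$\langle\nu-\psi\rangle\le\sum_{j>D}\frac{2^j(D/50)^j}{j!}\le\sum_{j>D}(e/25)^j\le e^{-D}.\qquad∎$$

The next step amplifies this pair, in the spirit of the composition of dual polynomials (see, e.g., [4]).

**Lemma 6** Let $D,\nu$ be as in Lemma 5, and let $K\ge1$. There is a signed measure $\mu$ of total mass $1$ on $(\{0\}\cup[1/(100D),D])^K$ such that

(a) $\|\mu\|\le e^{0.01K}$;

(b) the restriction of $\mu$ to vectors with no zero coordinate has norm at most $e^{-0.14K}$;

(c) $\langle\nu^{\otimes K}-\mu\rangle\le2^Ke^{-DK/1000}$.

*Proof.* Let $\xi=\nu-\psi$ and $q=1/1000$. Expand $\nu^{\otimes K}=(\psi+\xi)^{\otimes K}$, and let $\mu$ be the sum of the terms with at most $qK$ factors $\xi$. Its total mass is $1$, because that of $\xi$ is $0$. Since $\|\xi\|\le2$,
$$\|\mu\|\le\sum_{j\le qK}\binom Kj2^j\le(2/q)^{qK}(1+q)^K\le e^{0.01K}.$$
Restriction to nonzero coordinates reduces the norm of each factor $\psi$ to at most $6/7$. This multiplies the bound by $(6/7)^{(1-q)K}\le e^{-0.15K}$ and proves (b). There are at most $2^K$ omitted terms, and each contributes at most $e^{-DqK}$ to (c). ∎

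The norm of $\mu$ may grow exponentially with $K$. We therefore use $\mu$ only on an event that the smaller values of $K$ have already made exponentially unlikely.

Let $\zeta=(1-\beta_0)/3$ and $K_j=2^jK_0$, where the constant $K_0$ is an integer so large that $\sum_{j\ge1}2e^{-0.06K_j}\le\zeta$. Let $H$ be the least integer with $K_H\ge10\ln n$, and put $D_j=3000K_02^{H-j}$. Then $H=\Theta(\ln\ln n)$ and $D_0=3000K_H=\Theta(\ln n)$.

Consider a complete binary tree in which each node of height $j$ holds $K_j$ variables, the leaves having height $0$. A *weighting* assigns a number $y_i\ge0$ to each variable $i$. A leaf is *open* if all variables on its path to the root have nonzero weight.

**Lemma 7** There are distributions $\Phi,\Psi$ on the weightings of the tree of height $H$ such that

(a) under both, every nonzero weight at height $j$ lies in $[2^j/(100D_0),D_0]$;

(b) under $\Phi$, the expected fraction of open leaves is at least $1-\zeta$;

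(c) under $\Psi$, the probability that some leaf is open is at most $n^{-1.4}$;

(d) $\langle\Phi-\Psi\rangle\le n^{-19}$.

*Proof.* Let $\nu_j,\psi_j,\mu_j$ be given by Lemmas 5 and 6 for $D_j$ and $K_j$, and write $\pi_j=\nu_j^{\otimes K_j}$. Since $D_jK_j\ge3000K_H$, we have $\langle\pi_j-\mu_j\rangle\le e^{-2K_H}\le n^{-20}$.

We define $\Phi_j,\Psi_j$ on the tree of height $j$. Let $\Phi_0=\pi_0$ and $\Psi_0=\psi_0^{\otimes K_0}$. For $j\ge1$, write $\Psi_{j-1}^{\otimes2}=F+F'$, where $F$ is the restriction to the event that at least one of the two subtrees has an open leaf. Set
$$\Phi_j=\frac{\Phi_{j-1}^{\otimes2}\otimes\pi_j+F\otimes\mu_j^-}{Z_j},\qquad\Psi_j=\frac{F'\otimes\pi_j+F\otimes\mu_j^+}{Z_j},\qquad Z_j=1+\|F\|\,\|\mu_j^-\|,$$
where the last factor of each product gives the weights at the root. Both are distributions because $\|\mu_j^+\|=1+\|\mu_j^-\|$. Let $\Phi=\Phi_H$ and $\Psi=\Psi_H$. Property (a) is immediate.

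Under $\Psi_j$, an open leaf exists with probability at most $e^{-0.14K_j}$. For $j=0$ this follows from $\psi_0(0)\ge1/7$. For $j\ge1$, only the term $F\otimes\mu_j^+$ can have an open leaf, and Lemma 6(b) applies. This proves (c).

It also gives $\|F\|\le2e^{-0.07K_j}$ at step $j$, and so $Z_j\le1+2e^{-0.06K_j}$ by Lemma 6(a). Under $\pi_j$ no weight is zero. Keeping only the first term of each $\Phi_j$, we see that the expected fraction of open leaves under $\Phi$ is at least $\prod_jZ_j^{-1}\ge1-\zeta$. This proves (b).

Finally,
$$Z_j(\Phi_j-\Psi_j)=(\Phi_{j-1}^{\otimes2}-\Psi_{j-1}^{\otimes2})\otimes\pi_j+F\otimes(\pi_j-\mu_j).$$
Therefore $\langle\Phi_j-\Psi_j\rangle\le2\langle\Phi_{j-1}-\Psi_{j-1}\rangle+n^{-20}$. Since $\langle\Phi_0-\Psi_0\rangle\le K_0e^{-D_0}\le n^{-20}$ and $2^{H+1}\le n$, we obtain (d). ∎

**Theorem 6** There is a constant $c=c(\beta_1,\beta_0)>0$ such that the following holds for large $n$. Suppose that a procedure receives $m_1$ true examples and any number of false examples. Suppose that it accepts every domain with an exact rule and rejects every $(\beta_1,\beta_0)$-barren domain, each with probability at least $2/3$. Then $m_1\ge cn/(\ln n\ln\ln n)$.

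*Proof.* A tree of height $H$ holds $(H+1)K_H$ variables. Form as many disjoint trees as possible from the $n$ variables, and fix the remaining variables to $1$. The total number of leaves is $\ell=\Theta(n/\ln\ln n)$. Put
$$m'=\Bigl\lfloor\frac{\zeta\ell}{100D_0\ln(1/\beta_1)}\Bigr\rfloor=\Theta\Bigl(\frac n{\ln n\ln\ln n}\Bigr).$$
Under $P_0$, choose a leaf uniformly and take the vector that is $0$ exactly on the variables of its path. Given a weighting, let the variables be independent under $P_1$, with $\Pr(x_i=1)=e^{-y_i/m'}$. We weight the trees independently, either all by $\Psi$ or all by $\Phi$.

With $\Psi$, w.h.p. no leaf is open. The pattern that prescribes ones on all variables of weight zero is then an exact rule of the domain.

With $\Phi$, Theorem 1 shows that w.h.p. more than $(1-2\zeta)\ell$ leaves are open. Consider a pattern $(J,b)$ with $c_1\ge\beta_1$. It prescribes only ones, because $y_i/m'\le D_0/m'=o(1)$, and it satisfies $\sum_{i\in J}y_i\le m'\ln(1/\beta_1)$. A variable $i$ of nonzero weight at height $j$ lies on $2^j\le100D_0y_i$ paths. So $J$ meets the paths of at most $\zeta\ell$ open leaves, and $c_0>1-3\zeta=\beta_0$. Thus the domain is barren w.h.p.

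We can generate $m'$ true examples as follows. For each variable $i$, draw a $\mathrm{Poi}(y_i)$ number of balls and throw them uniformly into $m'$ bins. Set $x_i=0$ in the $j$th example if the $j$th bin is hit. The weights enter only through the numbers of balls, and $P_0$ is the same in both cases. By Lemma 7(d), the two distributions of the data have total variation distance at most $n^{-18}$ whenever $m_1\le m'$. The procedure separates them with advantage $1/3-o(1)$, so $m_1>m'$. ∎

## 3 Testing Conjunctions from Random Examples

In this section, we restate the results in the model of [1, 10]. A tester receives examples $(x,\varphi(x))$, where the Boolean function $\varphi$ and the distribution $\mathcal D$ of $x$ are unknown. With probability at least $2/3$, it must accept if $\varphi$ is a conjunction, and reject if $\varphi$ differs from every conjunction with $\mathcal D$-probability at least $\tau$. The constant functions count as conjunctions. The tester has *one-sided error* if it never rejects a conjunction.

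**Corollary 2** Fix $\tau\in(0,1/2)$. Testing conjunctions with one-sided error takes $\Theta(n/\ln n)$ examples. With two-sided error, $\Omega(n/(\ln n\ln\ln n))$ examples are necessary.

*Proof.* For the upper bound, accept exactly when some conjunction is consistent with the examples. If $\varphi$ is $\tau$-far from all conjunctions, then each label has probability at least $\tau$, and the two conditional distributions form a $(1-\tau/2,\tau/2)$-barren domain. A sample of size $c'n/\ln n$ contains w.h.p. at least $\tau c'n/(2\ln n)$ examples of each label. Theorem 4 with $(a_1,a_0)=(1,0)$ applies once the constant $c'$ is large enough.

For the lower bounds, choose $\beta\in(0,1)$ with $(1-\beta)/2>\tau$, and put $(\beta_1,\beta_0)=(\beta,1-\beta)$. Take the domain of Theorem 5 with $m_0=n$ and $(a_1,a_0)=(1,0)$, or the domains of Theorem 6. Let $\mathcal D=(P_1+P_0)/2$. If the domain has an exact rule, let $\varphi$ be that rule. Otherwise, let $\varphi$ be $0$ exactly on the support of $P_0$.

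This support consists of $O(n)$ vectors, each with at least three zeros, so its $P_1$-probability is at most $n^{-2+o(1)}$. Hence w.h.p. $\varphi$ agrees with the labels of $n$ examples from the domain. In a barren domain, $\varphi$ has distance at least $(1-\beta)/2-o(1)>\tau$ from every conjunction. The two-sided bound now follows from the proof of Theorem 6. A one-sided tester must accept every sample that is consistent with a conjunction, so the one-sided bound follows from Theorem 5. ∎

## 4 Conclusion

We have asked how many examples show that a domain has no good rule. For exact rules, and for nearly exact rules under the condition of Theorem 4, the worst-case answer is $(1+o(1))M$ true examples. This can be smaller by a factor of order $\ln n$ than the number needed to find a reliable rule. The results are asymptotic, and they do not give numerical guidance for small $n$.

Two gaps remain. For $a_1<1$, we have not proved the upper bound when $\gamma$ tends to zero too slowly for Theorem 4. For procedures with two-sided error, we have not closed the factor $\ln\ln n$ between Theorems 4 and 6.
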